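# Oracle inequalities for the conditional tail index: when they exist, and at what rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ estimators of a conditional tail index and $n$ fresh observations, can one do as well as the best of them? We study this question in a conditional Hall model with known bounds, second-order parameter $\rho=-\beta$, tail index in $[\gamma_-,\gamma_+]$ and no regularity in the covariate. Let $\nu=\gamma_-/\gamma_+$, $q\ge1$ and $\log M=o(n)$. An $L^q$ oracle inequality with vanishing remainder can hold uniformly over the model if and only if $q\ge(1-\nu)(1+1/\beta)$. For the integrated squared error, this reads $|\rho|\ge(\gamma_+-\gamma_-)/(\gamma_++\gamma_-)$. If $1+(1-\nu)/\beta<q<2+1/\beta$, an explicit aggregate, which uses only a lower bound on $\beta$, has a remainder of order $((\log M+\log\log n)/n)^{\beta/(2\beta+1)}$. For $M\ge\log n$ this order is optimal and, when $\gamma_+\le2\gamma_-$, it cannot be reached if $q<1+(1-\nu)/\beta$. The results are applied to the tuning of the smoothed local Hill estimator.

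**AMS Subject Classifications:** 62G32, 62G05, 62C20.

**Keywords:** Heavy tails, random covariate, aggregation, oracle inequality, adaptive estimation.

## 1 Introduction

A response $Y$ has conditional tail index $\gamma(x)>0$ if its survival function given $X=x$ is regularly varying with index $-1/\gamma(x)$. Many estimators of $\gamma$ are available. Some localise the estimator of Hill [14], as in Daouia *et al.* [7], Gardes and Stupfler [10] and Goegebeur *et al.* [12]. Others use a regression structure (Wang and Tsai [22], Yoshida [24]), forests (Gnecco *et al.* [11]) or boosting (Velthoen *et al.* [21]).

The user must choose among these methods and tune them. In [10], the bandwidth and the number of order statistics come from a stability rule that the theorems do not cover. Competing estimators are then ranked by their average squared error, which requires knowing $\gamma$. In mean regression, a validation sample solves both problems: one can match the best of $M$ candidates in $L^2$ up to a term of order $(\log M/n)^{1/2}$ (Tsybakov [19]). That argument needs a loss function whose expectation is minimised at the target. Brehmer and Strokorb [5] showed that the tail index has no such loss.

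Without covariates, the optimal rate is due to Hall and Welsh [13]. Finite-sample guarantees for a data-driven threshold are given by Carpentier and Kim [6], Boucheron and Thomas [4] and Lederer *et al.* [15]. Bladt and Øhlenschlæger [3] compare tail models by scoring upper order statistics. With covariates, the available tools include discrepancy measures [22, 24], cross-validated deviance [21], rules derived from pointwise asymptotics (Daouia *et al.* [8]) and diagnostics (Mackay *et al.* [17]). To our knowledge, none of them has been shown to match the best of a list of arbitrary estimators of $\gamma$, and it was not known whether this is possible.

We determine exactly when it is possible in a conditional Hall model. The answer depends on the loss, the second-order parameter $\rho$ and the range of $\gamma$. For instance, the best integrated squared error can be matched for every known compact range, up to a constant factor and a vanishing remainder, if and only if $\rho\le-1$. Below the threshold, only a power of the best error can be guaranteed, and we find that power. Under a stronger condition, we construct an aggregate which adapts to $\rho$ and whose remainder is optimal up to a $\log\log n$ term, apart from a logarithmic factor for one exceptional loss.

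Section 2 contains the model and the aggregate. The results are stated in Section 3 and applied to the estimator of [10] in Section 4. They are proved in Section 5, and the lemmas are proved in the Appendix.

## 2 Aggregation of conditional tail index estimators

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample from $(X,Y)\in\mathcal X\times\mathbb R$. The measurable space $\mathcal X$ and the law $\mu$ of $X$ are arbitrary. We write $\mu_n$ for the empirical law of the $X_i$ and $\|\cdot\|_q$ for the norm of $L^q(\mu)$, $1\le q<\infty$. Fix known constants $A\ge2$ and $0<\gamma_-<\gamma_+$, and put $I=[\gamma_-,\gamma_+]$ and $\nu=\gamma_-/\gamma_+$. For $\beta>0$, the model is:

$(\mathcal M_\beta)$ There are measurable functions $\gamma:\mathcal X\to I$ and $c:\mathcal X\to[1/A,A]$ such that the conditional survival function satisfies
$$\big|y^{1/\gamma(x)}\overline F(y|x)-c(x)\big|\le Ay^{-\beta/\gamma(x)},\qquad y\ge1,\ x\in\mathcal X.$$

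This is a uniform second-order condition in which $-\beta$ plays the role of $\rho$. No continuity in $x$ is required.

The candidates are fixed measurable functions $g_1,\dots,g_M:\mathcal X\to I$, $M\ge2$, for example estimators computed on a separate sample. The benchmark is
$$\Delta_q=\min_{j\le M}\|g_j-\gamma\|_q .$$

We work with $\theta=e^{-1/\gamma}$ and $\theta_j=e^{-1/g_j}$. This change of variable is bi-Lipschitz from $I$ onto an interval $\Theta=[\theta_-,\theta_+]\subset(0,1)$. For a real polynomial $P(\xi)=\sum_i\pi_i\xi^i$, set
$$P\langle y\rangle=\sum_i\pi_i\,\mathbb I\{y>e^i\},\qquad |P|(\xi)=\sum_i|\pi_i|\xi^i .$$
Under $(\mathcal M_\beta)$,
$$\big|\mathbb E(P\langle Y\rangle\mid X=x)-c(x)P(\theta(x))\big|\le A\,|P|\big(\theta(x)^{1+\beta}\big).\tag{1}$$
Counts above the thresholds $e^i$ are also the basis of [6]. For $m\in\Theta$ and a *depth* $t>0$, let $N(t,m)=\lceil t/\log(1/m)\rceil$. If $\theta(x)=m$, the threshold $e^{N(t,m)}$ is exceeded with conditional probability of order $e^{-t}$.

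The aggregate has three inputs: a lower bound $\beta_0>0$ for $\beta$, a lower bound $q_0>1$ for $q$, and a confidence parameter $z>0$. Put
$$\Lambda=\frac{\gamma_+}{\theta_-},\qquad \kappa=\min\Big\{1,\frac{\beta_0(q_0-1)}{4\Lambda}\Big\},\qquad t_0=\frac{\Lambda+\log(144A^2/\kappa)}{\nu\beta_0}.$$
For $1\le l\le L=\lceil\log_2n\rceil$, let $\varepsilon_l=2^{-l}$ and $T_l=\lceil t_0+\beta_0^{-1}\log(1/\varepsilon_l)\rceil$. Finally, let $z_n=z+\log(ML(T_L+3))$.

1) *Evidence.* Let $D_l(j,k)=\{\varepsilon_l<|\theta_j-\theta_k|\le2\varepsilon_l\}$. For $x$ in this set, put $m=(\theta_j(x)+\theta_k(x))/2$, $v(\xi)=\operatorname{sign}(\theta_k(x)-\theta_j(x))(\xi-m)$ and
$$P^{k,j}_{x,t}(\xi)=\frac{\kappa\varepsilon_l}{1024}\,\xi^{N(t,m)}\,v(\xi)\,\big(\kappa+2\varepsilon_l-v(\xi)\big).\tag{2}$$
The evidence for $k$ against $j$ at scale $l$ and depth $t$ is
$$S_{l,t}(k,j)=\sum_{i:\,X_i\in D_l(j,k)}P^{k,j}_{X_i,t}\langle Y_i\rangle .$$

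2) *Comparison.* Let $\tau_l(k,j)$ be the largest $t\in\{1,\dots,T_l\}$ with $S_{l,t}(k,j)>z_n$, or $0$ if there is none. Say that $k$ *beats* $j$ at scale $l$ if $\tau_l(k,j)\ge\tau_l(j,k)$.

3) *Selection at each scale.* Let $\hat\jmath_l$ minimise
$$\Phi_l(j)=\max_k\sum_{l'\le l}\mu_n(D_{l'}(j,k))\,\mathbb I\{k\text{ beats }j\text{ at scale }l'\}.$$

4) *Combination.* Start from $\hat\theta_0=\theta_1$. Let $\hat\theta_l(x)$ be the point of $[\hat\theta_{l-1}(x)-6\varepsilon_l,\hat\theta_{l-1}(x)+6\varepsilon_l]$ closest to $\theta_{\hat\jmath_l}(x)$. The aggregate is $\hat\gamma=-1/\log\hat\theta_L$.

In (2), the factor $v$ indicates which candidate is closer to $\theta(x)$. The last factor makes the polynomial negative far from both candidates. It prevents a small set of much heavier tails, which may dominate at large depths, from creating false evidence. Step 2 is in the spirit of Lepski [16], and Step 3 adapts the tournaments of Birgé [2].

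## 3 Main results

Three exponents govern the problem:
$$q_1=(1-\nu)\Big(1+\frac1\beta\Big),\qquad q_2=1+\frac{1-\nu}\beta,\qquad p=2+\frac1\beta .$$
They satisfy $q_1<q_2<1+1/\beta<p$. In all lower bounds, $X$ is uniform on $[0,1]$, and the estimator may be any function of the data, the candidates and the model constants.

**Theorem 1.** *Let $q\ge1$ and $\beta>0$.*

*(i) Let $M=M_n$ with $\log M_n=o(n)$. There are a selection rule $\hat\jmath$, a constant $C=C(I,A,\beta,q)$ and a sequence $\eta_n\to0$ such that, for all candidates and all laws in $(\mathcal M_\beta)$,*
$$\mathbb P\Big(\|g_{\hat\jmath}-\gamma\|_q\le C\Delta_q^{\min(1,\,q/q_1)}+\eta_n\Big)\ge1-\eta_n .$$

*(ii) Suppose $q<q_1$. There is $c_*>0$ such that, for every small enough $\Delta>0$, there are two constant candidates with the following property. For every $n$ and every estimator $\tilde\gamma$, some law in $(\mathcal M_\beta)$ satisfies*
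$$\Delta_q\le\Delta\qquad\text{and}\qquad\mathbb P\big(\|\tilde\gamma-\gamma\|_q\ge c_*\Delta^{q/q_1}\big)\ge1/3 .$$

Hence a bound $C\Delta_q+o(1)$ can hold uniformly over the model, with probability tending to one, **if and only if $q\ge q_1$**. For $q=2$ the condition is
$$\beta\ge\frac{\gamma_+-\gamma_-}{\gamma_++\gamma_-}.$$

The rule in (i) uses $\beta$ and comes with no explicit rate. Above $q_2$, the aggregate of Section 2 removes both limitations.

**Theorem 2.** *Let $n\ge3$, $\beta\ge\beta_0$, $q\ge q_0$ and $q>q_2$. If $q\ne p$, then under $(\mathcal M_\beta)$, with probability at least $1-e^{-z}$,*
$$\|\hat\gamma-\gamma\|_q\le C\left\{\Delta_q+\Big(\frac{\log M+\log\log n+z}{n}\Big)^{1/\max(p,q)}\right\},$$
*where $C$ depends only on $I,A,\beta_0,q_0,\beta,q$. If $q=p$, the same holds with the second term multiplied by $(\log n)^{1/q}$.*

For a given $q>1$, the inputs $q_0=q$ and $\beta_0=(1-\nu)/(q-1)$ cover every $\beta$ for which $q>q_2$. The next result concerns the sharpness of Theorem 2.

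**Theorem 3.** *Let $q\ge1$ and $\beta>0$.*

*(i) There is $c_*>0$ such that, whenever $\log M\le n$, there are $M$ candidates with the following property. For every estimator $\tilde\gamma$, some law in $(\mathcal M_\beta)$ satisfies $\Delta_q=0$ and*
$$\mathbb P\big(\|\tilde\gamma-\gamma\|_q\ge c_*(\log M/n)^{1/\max(p,q)}\big)\ge1/3 .$$

*(ii) Suppose $q<1+\min(1-\nu,1/2)/\beta$ and $\log M_n=o(n)$. For every $C>0$ and all large $n$, there are $M_n$ candidates such that, for every estimator $\tilde\gamma$, some law in $(\mathcal M_\beta)$ satisfies*
$$\mathbb P\Big(\|\tilde\gamma-\gamma\|_q>C\big\{\Delta_q+(\log M_n/n)^{1/p}\big\}\Big)\ge1/3 .$$

By (i), the remainder in Theorem 2 is optimal for fixed $z$, $q\ne p$ and $\log n\le M\le e^n$. In that range, not knowing $\beta$ costs only a constant.

When $\gamma_+\le2\gamma_-$, the condition on $q$ in (ii) is $q<q_2$. There are then three regimes:

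| Loss exponent | Oracle inequality |
|---|---|
| $q<q_1$ | impossible |
| $q_1\le q<q_2$ | possible, but not with remainder $(\log M/n)^{1/p}$ |
| $q>q_2$ | possible, adaptively in $\beta$, with the remainder of Theorem 2 |

We do not settle whether that remainder is attainable at $q=q_2$ or, when $\gamma_+>2\gamma_-$, for $\max(q_1,1+1/(2\beta))\le q\le q_2$. These gaps disappear if one asks for a statement valid for all ranges, since $q_1$ and $q_2$ both increase to $1+1/\beta$ as $\nu\downarrow0$.

**Corollary 1.** *Let $q\ge1$ and $\log M_n=o(n)$. An $L^q$ oracle inequality with vanishing remainder exists under $(\mathcal M_\beta)$ for every interval $I$ if and only if $q\ge1+1/\beta$. In that case $q>q_2$ for every $I$, so Theorem 2 applies. For $q=2$, the condition is $\beta\ge1$.*

## 4 Application to the smoothed local Hill estimator

Split a sample of size $2n$ in two. Compute any estimators on the first half, project them on $I$, and aggregate them on the second half with $q_0=2$. Theorem 2 holds conditionally on the first half.

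Consider the six Burr models simulated in [10]. They have $\beta\in\{0.8,1,1.2\}$ and satisfy $(\mathcal M_\beta)$ with $A=2$ and $I=[1/5,1/2]$, so that $q_2\le7/4$. In all six, the aggregate with $\beta_0\le0.8$ satisfies the $L^2$ oracle inequality. The list may contain all four estimators compared there, under any collection of tuning rules. This is a theoretical guarantee: the constants of Section 2 are conservative, and we make no claim about numerical performance at moderate sample sizes.

One also obtains a rate for a data-driven version of the estimator of [10]. Let $\mathcal X\subset\mathbb R^d$ and $a\in[0,1)$. Let $H_l(x,h)$ be the Hill statistic computed from the $l$ largest responses whose covariates lie in the ball $B(x,h)$. The estimator $\hat\gamma_a(x,k,h)$ of [10] is the mean of $H_l(x,h)$ over $\lfloor(1-a)k\rfloor\le l\le k$. We set it to $\gamma_-$ if fewer than $k$ of the responses in the ball are positive. Take as candidates its projections on $I$, where $k\ge2/(1-a)$ and $1/h$ range over the powers of $2$ in $[1,n]$, and take $z=\log\log n$.

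**Corollary 2.** *Assume $(\mathcal M_\beta)$ with $\beta\ge\beta_0$ and each $\overline F(\cdot|x)$ continuous. Assume that $\gamma$ is Hölder continuous with exponent $s\in(0,1]$, and that $\mu(B(x,h))/h^d$ is bounded away from zero over $x\in\mathcal X$ and $h\le1$. Then*
$$\|\hat\gamma-\gamma\|_2=O_{\mathbb P}\big(n^{-1/(2+1/\beta+d/s)}\big).$$

The procedure uses neither $s$ nor $\beta$. The oscillation condition (A2) of [10] is not needed.

## 5 Proofs

In Sections 5.1 and 5.2, $C$ denotes constants depending only on $I,A,\beta,q,\beta_0,q_0$, and $*$ is an index attaining $\Delta_q$. We start with some elementary bounds.

**Lemma 1.** *Let $m,\theta\in\Theta$, $0<\varepsilon\le1$, $\max(\varepsilon,|\theta-m|)\le u\le2$ and $N=N(t,m)$. Then:*

*(i) $\theta_-e^{-\Lambda ut}\le e^t\theta^N\le e^{t\min(1-\nu,\Lambda u)}$.*

*(ii) $\varepsilon^{-\min(a,bu)}\le e^b(u/\varepsilon)^a$ for all $a,b\ge0$.*

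*(iii) If $t\ge t'+\beta^{-1}\log(1/\varepsilon)$ with $t'\ge0$, then $\theta^{\beta N}\le e^{\Lambda-\beta\nu t'}u$.*

### 5.1 Proof of Theorem 1(i)

The next lemma supplies a substitute for a difference of losses. Its proof cancels the leading term of the heaviest tails by polynomial approximation. Their second-order term cannot be cancelled, and it produces $q_1$.

**Lemma 2.** *Let $q\ge\max(1,q_1)$. There are constants $c_0,C_0>0$ and polynomials $P_{\alpha,\alpha'}=-P_{\alpha',\alpha}$, for $\alpha,\alpha'\in\Theta$, such that under $(\mathcal M_\beta)$, for all $x$,*
$$\mathbb E(P_{\alpha,\alpha'}\langle Y\rangle\mid X=x)\le-c_0|\alpha-\alpha'|^q+C_0|\theta(x)-\alpha|^q .$$

Suppose first that $q\ge q_1$. Fix $\eta>0$ and round each $\theta_j$ to a finite $\eta$-net of $\Theta$, obtaining $\tilde\theta_j$. Put
$$U(j,k)=\frac1n\sum_{i=1}^nP_{\tilde\theta_j(X_i),\tilde\theta_k(X_i)}\langle Y_i\rangle .$$
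As in Baraud *et al.* [1], let $\hat\jmath$ minimise $\max_kU(j,k)$.

Finitely many polynomials are involved, so the summands are bounded in absolute value by a constant $b_\eta$. By Hoeffding's inequality, all the $U(j,k)$ are within $\eta^q$ of their means, except with probability at most $2M^2\exp(-n\eta^{2q}/(2b_\eta^2))$. On that event, antisymmetry and Lemma 2 give
$$c_0\|\tilde\theta_{\hat\jmath}-\tilde\theta_*\|_q^q-C_0\|\tilde\theta_*-\theta\|_q^q-\eta^q\le U(\hat\jmath,*)\le\max_kU(*,k)\le C_0\|\tilde\theta_*-\theta\|_q^q+\eta^q .$$
Thus $\|g_{\hat\jmath}-\gamma\|_q\le C(\Delta_q+\eta)$. For each $\eta$ the exceptional probability tends to $0$, uniformly in the law and the candidates. It remains to let $\eta$ tend to $0$ slowly enough.

If $q<q_1$, use the rule built for $q_1$, together with $\|\cdot\|_q\le\|\cdot\|_{q_1}$ and $\Delta_{q_1}\le C\Delta_q^{q/q_1}$. ■

### 5.2 Proof of Theorem 2

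Let $r=\max\{(q_0+1)/2,q_2\}$, so that $1<r<q$. Define
$$t_l=\lceil t_0+\beta^{-1}\log(1/\varepsilon_l)\rceil\le T_l,\qquad w_l=\Big(\frac{|\theta_*-\theta|}{\varepsilon_l}\Big)^r\mathbb I\{|\theta_*-\theta|>\varepsilon_l/4\},\qquad W_l=\int w_l\,d\mu .$$

**Lemma 3.** *There are constants $c_1,C_1>0$ such that, for all $k$, $l$, $x\in D_l(*,k)$ and $t_l\le t\le T_l$,*
$$\mathbb E\big(\exp(P^{k,*}_{x,t}\langle Y\rangle)\mid X=x\big)\le1+\varepsilon_l^2e^{-t}(-c_1+C_1w_l(x)),\tag{3}$$
$$\mathbb E\big(\exp(-P^{*,k}_{x,t_l}\langle Y\rangle)\mid X=x\big)\le1+\varepsilon_l^2e^{-t_l}(-c_1+C_1w_l(x)).\tag{4}$$

We first control the candidate selected at each scale.

**Proposition 1.** *With probability at least $1-e^{-z}$, for all $l\le L$,*
$$\mu\big(|\theta_{\hat\jmath_l}-\theta|>2\varepsilon_l\big)\le C\Big(W_l+\frac{z_n}{n\varepsilon_l^p}\Big).$$

**Proof of Proposition 1 –** Put $B_l=C_2(W_l+z_n/(n\varepsilon_l^p))$, and call $(k,l)$ *large* if $\mu(D_l(*,k))\ge B_l$. Note that $\varepsilon_l^2e^{-t_l}\ge e^{-t_0-1}\varepsilon_l^p$. Integrate (3) and (4) over $D_l(*,k)$ and use independence. If $C_2\ge1$ is large enough, every large pair satisfies
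$$\mathbb E\,e^{S_{l,t}(k,*)}\le1\quad(t_l\le t\le T_l),\qquad \mathbb E\,e^{-S_{l,t_l}(*,k)}\le e^{-2z_n}.$$
By Markov's inequality, except with probability at most $(T_L+1)e^{-z_n}$, we have $\tau_l(k,*)<t_l\le\tau_l(*,k)$. In that case $k$ does not beat $*$ at scale $l$.

For a fixed set $D$, we have $\mathbb Ee^{n\mu_n(D)}\le e^{2n\mu(D)}$ and $\mathbb Ee^{-n\mu_n(D)}\le e^{-n\mu(D)/2}$. Hence each of the inequalities
$$\mu_n(D)\le2\mu(D)+z_n/n,\qquad\mu(D)\le2\mu_n(D)+2z_n/n\tag{5}$$
fails with probability at most $e^{-z_n}$. By the choice of $z_n$, with probability at least $1-e^{-z}$, (5) holds for all the sets $D_l(*,k)$, and $k$ beats $*$ at scale $l$ only if $(k,l)$ is not large. We work on this event.

For $l'\le l$ we have $z_n/n\le B_{l'}\le2^{l'-l}B_l$. Therefore $\Phi_l(*)\le\sum_{l'\le l}3B_{l'}\le6B_l$. At each scale, at least one of $*$ and $\hat\jmath_l$ beats the other, so
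$$\sum_{l'\le l}\mu_n(D_{l'}(*,\hat\jmath_l))\le\Phi_l(*)+\Phi_l(\hat\jmath_l)\le12B_l .$$
These sets partition $\{|\theta_{\hat\jmath_l}-\theta_*|>\varepsilon_l\}$, which by (5) has $\mu$-measure at most $28B_l$. Finally, $\mu(|\theta_*-\theta|>\varepsilon_l)\le W_l$. ■

We now combine the scales. Fix $x$, and call $l$ *bad* if $|\theta_{\hat\jmath_l}(x)-\theta(x)|>2\varepsilon_l$. If $l$ is not bad and $|\hat\theta_{l-1}(x)-\theta(x)|\le4\varepsilon_l$, then $\hat\theta_l(x)=\theta_{\hat\jmath_l}(x)$. By induction, $|\hat\theta_l(x)-\theta(x)|\le2\varepsilon_l$ before the first bad index.

If the first bad index is $l$, the moves from step $l$ onwards total at most $12\varepsilon_l$, so $|\hat\theta_L(x)-\theta(x)|\le16\varepsilon_l$. Proposition 1 then yields
$$\|\hat\theta_L-\theta\|_q^q\le(2\varepsilon_L)^q+C\sum_{l\le L}\varepsilon_l^qW_l+C\sum_{l\le L}\varepsilon_l^q\min\Big(1,\frac{z_n}{n\varepsilon_l^p}\Big).$$
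Since $q>r$, the first sum is at most
$$\int|\theta_*-\theta|^r\sum_{l:\,\varepsilon_l<4|\theta_*-\theta|}\varepsilon_l^{q-r}\,d\mu\le C\|\theta_*-\theta\|_q^q .$$
The second sum is at most $C(z_n/n)^{q/p}$ if $q<p$, $Cz_n/n$ if $q>p$, and $Lz_n/n$ if $q=p$. The theorem follows because $\varepsilon_L\le1/n$ and $1\le z_n\le C(z+\log M+\log\log n)$. ■

### 5.3 Proofs of the lower bounds

Call a law on $\mathbb R$ *admissible* if it satisfies the inequality in $(\mathcal M_\beta)$ for some index in $I$ and some $c\in[1/A,A]$. Write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$.

High exceedances concentrate where the tail is heaviest, as Yang [23] discusses for tail index regression. We exploit this by scattering a few heavier tails through the covariate space. The next lemma combines Assouad's argument [20] with a fine random partition, a device familiar from lower bounds in classification [9].

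**Lemma 4.** *Let $\gamma_0,\gamma_1\in I$. For $i=0,1$, let $F_i$ be a finite mixture of admissible laws in which the components with index other than $\gamma_i$ have total weight at most $\delta$. Let $K\ge1$ be an integer and $w\in(0,1]$, with $nwH^2(F_0,F_1)\le K/100$. Then there are $2^K$ candidates, constant if $K=w=1$, such that for every estimator $\tilde\gamma$, some law in $(\mathcal M_\beta)$ satisfies*
$$\Delta_q\le\gamma_+(w\delta)^{1/q},\qquad\mathbb P\Big(\|\tilde\gamma-\gamma\|_q\ge w^{1/q}\big(|\gamma_1-\gamma_0|/20-\gamma_+\delta^{1/q}\big)\Big)\ge\frac13 .$$

We describe laws through $V=(\log Y)/\gamma_-\ge0$. A survival function $\overline G$ of $V$ is admissible with index $\gamma_-/a$, where $a\in[\nu,1]$, if
$$|e^{av}\overline G(v)-c|\le Ae^{-\beta av},\qquad v\ge0,\tag{6}$$
for some $c\in[1/A,A]$. The exponential laws $E_a$ with rate $a\in[\nu,1]$ are admissible.

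For small $\varepsilon>0$, let $t=\beta^{-1}\log(\beta/\varepsilon)$. Let $G_\varepsilon$ have hazard rate $1$ on $[0,t]$ and $1-\varepsilon$ afterwards. Such change-point laws are standard without covariates [4, 6]. We have $e^{(1-\varepsilon)v}\overline G_\varepsilon(v)=e^{-\varepsilon\min(v,t)}$, and for $v\le t$,
$$e^{-\varepsilon v}-e^{-\varepsilon t}\le\varepsilon(t-v)\le(\varepsilon/\beta)e^{\beta(t-v)}=e^{-\beta v}.$$
Thus $G_\varepsilon$ satisfies (6) with $a=1-\varepsilon$, with $c=e^{-\varepsilon t}\to1$, and with $1$ in place of $A$ on the right-hand side. We always take $\gamma_0=\gamma_-$ and $\gamma_1=\gamma_-/(1-\varepsilon)$, so that $\gamma_1-\gamma_0\ge\gamma_-\varepsilon$.

The density $f_\varepsilon$ of $G_\varepsilon$ satisfies
$$f_\varepsilon(v)-e^{-v}=\varepsilon e^{-t}\varphi_\varepsilon(v-t)\,\mathbb I\{v>t\},\qquad|\varphi_\varepsilon(\tau)|\le(1+\tau)e^{-(1-\varepsilon)\tau},\tag{7}$$
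where $\varphi_\varepsilon(\tau)\to\varphi(\tau)=(\tau-1)e^{-\tau}$ as $\varepsilon\to0$. Note that $\varepsilon^2e^{-t}=\beta^{-1/\beta}\varepsilon^p$.

**Proof of Theorem 1(ii) –** Let $b=\nu(1+\beta)$. Then $q_1=1+(1-b)/\beta$, so $q_1>q\ge1$ forces $b<1$. By (7), for $\varepsilon\le(1-b)/2$, the density and the survival function of the signed measure $G_\varepsilon-E_1$ are both bounded in absolute value by $C_3\varepsilon e^{-(1-b)t}e^{-bv}$, with $C_3$ independent of $\varepsilon$. Put
$$\delta=\frac{C_3}\nu\,\varepsilon e^{-(1-b)t},\qquad G'=E_\nu+\frac{1-\delta}\delta(G_\varepsilon-E_1).$$
Then $\delta$ is a constant multiple of $\varepsilon^{q_1}$. The density and the survival function of $G'-E_\nu$ are bounded in absolute value by $\nu e^{-\nu(1+\beta)v}$. Hence $G'$ is a probability law, admissible with index $\gamma_+$. By construction,
$$(1-\delta)E_1+\delta G'=(1-\delta)G_\varepsilon+\delta E_\nu .$$
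Take the two sides as $F_0$ and $F_1$. Lemma 4 applies for every $n$ with $K=w=1$. Choose $\varepsilon$ so that $\gamma_+\delta^{1/q}=\Delta$. Then $\varepsilon$ is a constant multiple of $\Delta^{q/q_1}$. The lower bound $\gamma_-\varepsilon/20-\Delta$ exceeds $\gamma_-\varepsilon/40$ for small $\Delta$. ■

**Proof of Theorem 3(i) –** Take $F_0=E_1$, $F_1=G_\varepsilon$, $\delta=0$ and $K=\lfloor\log_2M\rfloor\le2n$, repeating candidates if necessary. Since $H^2$ is bounded by the chi-square divergence, (7) gives $H^2(F_0,F_1)\le C\varepsilon^p$ for small $\varepsilon$. If $q\le p$, apply Lemma 4 with $w=1$ and $\varepsilon$ a small multiple of $(K/n)^{1/p}$. If $q>p$, apply it with $w=K/(2n)$ and $\varepsilon$ a small constant. ■

For the last lower bound, we hide most of the perturbation (7) behind several heavier tails.

**Lemma 5.** *Let $1/2\le\nu_0<\nu_1<1$ and $\eta>0$. There is a finite sum $\psi(\tau)=\sum_ib_ia_ie^{-a_i\tau}$, with $a_i\in(\nu_0,\nu_1)$ and $b_i\in\mathbb R$, such that*
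$$\sup_{\tau\le0}e^{(1+\beta)\tau}|\psi(\tau)|\le\eta,\qquad\int_0^\infty(\psi-\varphi)^2e^\tau d\tau\le\eta^2 .$$

**Proof of Theorem 3(ii) –** Let $\nu_0=\max(\nu,1/2)$, and choose $\nu_1\in(\nu_0,1)$ with $q<1+(1-\nu_1)/\beta$. Fix $0<\eta\le\min(1,1/\beta)/4$ and take $\psi$ from Lemma 5. Write
$$\sigma(v)=\varepsilon e^{-t}\psi(v-t)=\sum_i\delta_ia_ie^{-a_iv},\qquad\delta_i=b_i\varepsilon e^{-(1-a_i)t}.$$
Group the terms by sign as $\sigma=\sigma^+-\sigma^-$, and let $\delta^\pm=\int_0^\infty\sigma^\pm$. As $\varepsilon\to0$,
$$\delta^\pm=O\big(\varepsilon^{1+(1-\nu_1)/\beta}\big)=o(\varepsilon^q).$$

Since $\int_0^\infty\varphi=0$, the Cauchy–Schwarz inequality gives $|\int_0^\infty\psi|\le\eta$. Define
$$\zeta(v)=\sigma(v)\,\mathbb I\{v\le t\}+\varepsilon e^{-t}\Big(\int_0^\infty\psi\Big)\mathbb I\{t-1<v\le t\}.$$
This function has integral $\delta^+-\delta^-$ over $[0,\infty)$, and $|\zeta(v)|\le2\eta\beta e^{-(1+\beta)v}\,\mathbb I\{v\le t\}$. It follows that, for small $\varepsilon$,
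$$\tilde f=\frac{(1-\delta^+)f_\varepsilon+\zeta}{1-\delta^-}$$
is a probability density. It satisfies (6) with $a=1-\varepsilon$, with $c\to1$, and with constant $(1+2\eta)/(1-\delta^-)\le2$ on the right-hand side. It is therefore admissible with index $\gamma_1$.

Let $F_0$ and $F_1$ have densities $(1-\delta^+)e^{-v}+\sigma^+$ and $(1-\delta^-)\tilde f+\sigma^-$. They are mixtures as in Lemma 4, with $\delta=\max(\delta^+,\delta^-)=o(\varepsilon^q)$. The difference of their densities is
$$\varepsilon e^{-t}\Big[\Big(\int_0^\infty\psi\Big)\mathbb I\{t-1<v\le t\}+\big((1-\delta^+)\varphi_\varepsilon-\psi\big)(v-t)\,\mathbb I\{v>t\}\Big].$$
The density of $F_0$ is at least $e^{-v}/2$, and $\varphi_\varepsilon\to\varphi$ in $L^2((0,\infty),e^\tau d\tau)$ by dominated convergence. Thus, for small $\varepsilon$,
$$H^2(F_0,F_1)\le10\eta^2\varepsilon^2e^{-t}=10\beta^{-1/\beta}\eta^2\varepsilon^p .$$
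Apply Lemma 4 with $w=1$, $K=\lfloor\log_2M_n\rfloor$ and $\varepsilon^p=\beta^{1/\beta}K/(1000\eta^2n)$, which tends to $0$. Then $\Delta_q=o(\varepsilon)$, while the error is at least $\gamma_-\varepsilon/20-o(\varepsilon)$ with probability at least $1/3$. Taking $\eta$ small makes $\varepsilon/(\log M_n/n)^{1/p}$ as large as required. ■

### 5.4 Proof of Corollary 2

Choose $q\in(\max(2,q_2),p)$ and put $\varrho=n^{-1/(p+d/s)}$. As $M=O(\log^2n)$, the remainder in Theorem 2 is $o(\varrho)$. It suffices to find a candidate $g$ with $\sup_x\mathbb E|g(x)-\gamma(x)|^q=O(\varrho^q)$. Take $h\asymp\varrho^{1/s}$ and $k\asymp\varrho^{-2}$.

Fix $x$ and let $y_n=-\gamma(x)\log(C_4\varrho^{1/\beta})$. On $B(x,h)$ we have $\gamma(x')=\gamma(x)+O(\varrho)$, and $\varrho y_n\to0$. Hence $e^{-y_n/\gamma(x')}\sim C_4\varrho^{1/\beta}$ uniformly. For $C_4$ large, the expected number of observations with $X\in B(x,h)$ and $Y>e^{y_n}$ is at least $2k$. There are then at least $k$ of them, except with probability at most $e^{-k/4}$.

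For $y\ge y_n$, $\tau\ge0$ and $x'\in B(x,h)$, the model gives
$$\overline F(e^{y+\tau}|x')/\overline F(e^y|x')=e^{-\tau/\gamma(x')}(1+O(\varrho)).$$
The survival function of $\log Y-y$, given $X\in B(x,h)$ and $Y>e^y$, is a weighted average of these ratios. It is therefore at most $2e^{-\tau/\gamma_+}$, and its integral is $\gamma(x)+O(\varrho)$.

Condition on the $l$-th largest response in the ball being $e^y$, with $y\ge y_n$. Then $H_l(x,h)$ is distributed as the mean of $l-1$ independent variables with this survival function. By the Marcinkiewicz–Zygmund inequality, its conditional $L^q$ error is $O(k^{-1/2}+\varrho)=O(\varrho)$. Minkowski's inequality handles the average over $l$. The projection on $I$ bounds the error on the exceptional event. ■

## Appendix

**Proof of Lemma 1 –** Let $\vartheta=\log\theta/\log m$. Then $\vartheta\ge\nu$, $|\vartheta-1|\le\Lambda u$ and $\theta_-e^{-\vartheta t}\le\theta^N\le e^{-\vartheta t}$. This gives (i).

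For (ii), with $a'=\min(a,bu)$,
$$\varepsilon^{-a'}=(u/\varepsilon)^{a'}u^{-a'}\le(u/\varepsilon)^a\max(1,u^{-bu})\le e^b(u/\varepsilon)^a .$$

For (iii), $\theta^{\beta N}\le e^{-\beta\nu t'}\varepsilon^\vartheta$, and $\varepsilon^\vartheta\le\varepsilon^{1-\min(1,\Lambda u)}\le e^\Lambda u$ by (ii). ■

**Proof of Lemma 2 –** Set $P_{\alpha,\alpha}=0$. For $\alpha\ne\alpha'$, let $m=(\alpha+\alpha')/2$ and $\varepsilon=|\alpha-\alpha'|/2$. Let $t=t'+\beta^{-1}\log(1/\varepsilon)$, where $t'$ is defined by $10A^2e^{\Lambda-\beta\nu t'}=1$, and let $N=N(t,m)$. Both $\varepsilon t$ and $\varepsilon N$ are bounded by a constant. Put
$$P_0(\xi)=\operatorname{sign}(\alpha'-\alpha)\,\varepsilon^{q-1}e^t\xi^N(\xi-m),\qquad R=\max(m,\theta_+^{1+\beta})+2\varepsilon .$$
Let $\chi$ equal $1$ on $[0,R]$, equal $0$ on $[R+\varepsilon,\infty)$, and be linear in between.

We use Mergelyan's theorem [18, Theorem 20.5]. It states that if $E\subset\mathbb C$ is compact with connected complement, every continuous function on $E$ that is holomorphic in its interior is a uniform limit of polynomials. Take $E=\{|\xi|\le R\}\cup[R,R+1]$, and the function equal to $0$ on the disc and to $(1-\chi)P_0$ on the segment. For any $\eta>0$, we get a polynomial $P_1$ within $\eta$ of this function on $E$. By symmetry under conjugation, its coefficients may be taken real. Cauchy's estimates give
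$$|P_1|(\theta_+^{1+\beta})\le\frac{\eta}{1-\theta_+^{1+\beta}/R}.$$

Set $P_{\alpha,\alpha'}=P_0-P_1$. Exchanging $\alpha$ and $\alpha'$ only changes the sign of $P_0$, so the choices can be made antisymmetric. Write $\theta=\theta(x)$. By (1),
$$\mathbb E(P_{\alpha,\alpha'}\langle Y\rangle\mid X=x)\le c(x)\chi(\theta)P_0(\theta)+2A\varepsilon^{q-1}e^t\theta^{(1+\beta)N}+\eta'\varepsilon^q,\tag{8}$$
where $\eta'\in(0,1]$ can be made as small as we wish by the choice of $\eta$. Put $u=|\theta-\alpha|+\varepsilon\ge|\theta-m|$.

*Case $|\theta-\alpha|\le\varepsilon/4$.* Here $\chi(\theta)=1$ and $u\le5\varepsilon/4$. By Lemma 1(iii), the first two terms of (8) sum to at most
$$\varepsilon^{q-1}e^t\theta^N\Big(-\frac{3\varepsilon}{4A}+2A\theta^{\beta N}\Big)\le-\frac{e^t\theta^N}{2A}\,\varepsilon^q .$$
By Lemma 1(i), $e^t\theta^N$ is bounded below by a positive constant. For $\eta'$ small, (8) is thus at most $-c_0(2\varepsilon)^q$ for a constant $c_0>0$.

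*Case $|\theta-\alpha|>\varepsilon/4$.* By Lemma 1(i) and (ii), and since $q\ge q_1$,
$$e^t\theta^{(1+\beta)N}=e^{-\beta t}(e^t\theta^N)^{1+\beta}\le C\varepsilon^{1-\min(q_1,(1+1/\beta)\Lambda u)}\le C\varepsilon(u/\varepsilon)^q .$$
If $\chi(\theta)>0$, then $\theta\le\max(m,\theta_+^{1+\beta})(1+3\varepsilon/\theta_-)$. Since $m^N\le e^{-t}$ and $\theta_+^N\le e^{-\nu t}$, we obtain
$$e^t\theta^N\le C\max\big(1,e^{(1-\nu(1+\beta))t}\big)\le C\max(1,\varepsilon^{1-q_1})\le C\varepsilon^{1-q}.$$
Also $e^t\theta^N\le C\varepsilon^{-\Lambda u/\beta}$ by Lemma 1(i). Lemma 1(ii) then gives $\chi(\theta)e^t\theta^N\le C(u/\varepsilon)^{q-1}$. So each term of (8) is at most $Cu^q$. Since $\varepsilon\le u\le5|\theta-\alpha|$, the claimed inequality holds for $C_0$ large enough. ■

**Proof of Lemma 3 –** Write $\varepsilon=\varepsilon_l$, $\theta=\theta(x)$, $\alpha=\theta_*(x)$, $u=|\theta-\alpha|+\varepsilon$, $\lambda=\kappa\varepsilon/1024$ and $N=N(t,m)$. Both polynomials in the lemma have the form $P=\lambda\xi^NQ$, where $Q=v(\kappa+2\varepsilon-v)$ and $|Q|(1)\le8$. Thus
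$$|P\langle Y\rangle|\le8\lambda\,\mathbb I\{Y>e^N\}\le1 .$$
Use the inequality $e^y\le1+y+y^2$ for $|y|\le1$, together with (1) and $c(x)\ge1/A$. For $t\ge t_l$,
$$\begin{aligned}\mathbb E\big(e^{\pm P\langle Y\rangle}\mid X=x\big)-1&\le\lambda c(x)\theta^N\big[\pm Q(\theta)+\kappa\varepsilon/16+9A^2\theta^{\beta N}\big]\\&\le\lambda c(x)\theta^N\big[\pm Q(\theta)+\kappa u/8\big].\end{aligned}\tag{9}$$
The last step uses Lemma 1(iii) and the definition of $t_0$. Note that $|v(\theta)|\le u\le|v(\theta)|+2\varepsilon$, and that the last bracket never exceeds $4u$.

*Case $|\theta-\alpha|\le\varepsilon/4$.* For (3), $v(\theta)\le-\varepsilon/4$, so $Q(\theta)\le-\kappa\varepsilon/4$. For (4), $v(\theta)\in[\varepsilon/4,5\varepsilon/4]$, so $-Q(\theta)\le-\kappa\varepsilon/4$. In both cases the bracket is at most $-3\kappa\varepsilon/32$. Since $\varepsilon_lT_l$ is bounded, Lemma 1(i) bounds $e^t\theta^N$ below by a positive constant. Hence (9) is at most $-c_1\varepsilon^2e^{-t}$.

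*Case $|\theta-\alpha|>\varepsilon/4$.* Now $1\le(u/\varepsilon)^r\le5^rw_l(x)$. It is therefore enough to show that either the bracket in (9) is nonpositive, or
$$e^t\theta^N\le C(u/\varepsilon)^{r-1}.\tag{10}$$

For (4), we have $t=t_l$, and Lemma 1(i) and (ii) give
$$e^t\theta^N\le C\varepsilon^{-\min(1-\nu,\Lambda u)/\beta}\le C(u/\varepsilon)^{q_2-1}.$$
This implies (10).

For (3), suppose first that $|v(\theta)|\ge2\kappa+2\varepsilon$. Then $Q(\theta)\le-\kappa|v(\theta)|\le-\kappa u/2$, and the bracket is negative. Otherwise $u\le2\kappa+4\varepsilon$, and the definition of $\kappa$ gives
$$\frac{\Lambda u}{\beta_0}\le\min\Big(\frac{q_0-1}2,\frac{\Lambda u}{\beta_0}\Big)+\frac{4\Lambda\varepsilon}{\beta_0}.$$
Since $t\le T_l$ and $\varepsilon^{-4\Lambda\varepsilon/\beta_0}$ is bounded, Lemma 1(i) and (ii) yield
$$e^t\theta^N\le C\varepsilon^{-\Lambda u/\beta_0}\le C(u/\varepsilon)^{(q_0-1)/2}.$$
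Again (10) follows. ■

**Proof of Lemma 4 –** Divide $[0,w]$ into $K$ equal blocks. For $\omega\in\{0,1\}^K$, let the candidate $g_\omega$ equal $\gamma_{\omega_b}$ on block $b$ and $\gamma_0$ outside the blocks. Let $\mathbb P_\omega$ be the law of the sample when $Y$ has conditional law $F_{\omega_b}$ on block $b$ and is exactly Pareto with index $\gamma_0$ elsewhere.

If $\omega$ and $\omega'$ differ in one coordinate, the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ is at most $(nwH^2(F_0,F_1)/K)^{1/2}\le1/10$. Let $\hat\omega_b$ indicate which of $\gamma_0,\gamma_1$ is closer to $\tilde\gamma$ in $L^q$ on block $b$. For $\omega$ uniform, each $\hat\omega_b$ is wrong with probability at least $0.45$. So at least $K/10$ coordinates are wrong with probability at least $0.35/0.9>0.38$. On that event,
$$\|\tilde\gamma-g_\omega\|_q\ge w^{1/q}|\gamma_1-\gamma_0|/20 .\tag{11}$$

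It remains to pass to laws in the model. Divide each block into $J$ equal cells, and identify each cell with a circle. In a cell of block $b$, give each component of $F_{\omega_b}$ an arc proportional to its weight, and use that component as the conditional law on the arc. Rotate the arcs by an independent uniform angle in each cell. For every value of the angles, the resulting law satisfies $(\mathcal M_\beta)$ and
$$\|\gamma-g_\omega\|_q\le\gamma_+(w\delta)^{1/q}.\tag{12}$$

Suppose no two of the $X_i$ share a cell. After averaging over the angles, the responses then have the same conditional law as under $\mathbb P_\omega$. The averaged law of the sample is therefore within $n^2/J$ of $\mathbb P_\omega$ in total variation. For $J$ large, (11) has probability at least $1/3$ for some $\omega$ and some choice of angles. Combining (11) and (12) proves the lemma. ■

**Proof of Lemma 5 –** In the Banach space $C_0((-\infty,0])\oplus L^2(0,\infty)$, consider the vectors
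$$\big(e^{(1+\beta-a)\tau},\ e^{(1/2-a)\tau}\big),\qquad a\in(\nu_0,\nu_1).$$
It suffices to show that their span is dense, since it then approximates $(0,\varphi e^{\tau/2})$.

A continuous linear form that vanishes on these vectors is given by a finite signed measure $\pi$ on $(-\infty,0]$ and a function $f\in L^2(0,\infty)$ such that
$$\int_{(-\infty,0]}e^{(1+\beta-a)\tau}\,\pi(d\tau)+\int_0^\infty e^{(1/2-a)\tau}f(\tau)\,d\tau=0,\qquad a\in(\nu_0,\nu_1).$$
The left-hand side is holomorphic on the strip $1/2<\operatorname{Re}a<1+\beta$, so it vanishes on the whole strip. On the line $\operatorname{Re}a=1$, it is the Fourier transform of the finite measure
$$e^{\beta\tau}\pi(d\tau)+e^{-\tau/2}f(\tau)\,\mathbb I\{\tau>0\}\,d\tau .$$
This measure is therefore zero. Its two parts are carried by disjoint sets, so $\pi=0$ and $f=0$. The Hahn–Banach theorem completes the proof. ■
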